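\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\LO}{\operatorname{LO}}
\newcommand{\Pl}{\operatorname{Pl}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1}:}

\title{A Learning-Rate Hierarchy for the\\ Population-Based Incremental Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Population-Based Incremental Learning (PBIL) algorithm moves its model a fraction $\eta$ of the way towards the selected individuals. For $\eta=1$ it is the Univariate Marginal Distribution Algorithm (UMDA). Lehre and Nguyen (PPSN 2018) asked whether the PBIL is less efficient than the UMDA, and obtained the same upper bound for both on two benchmarks. We show that in general the two algorithms are exponentially incomparable, and that the set of efficient learning rates can be prescribed to any fixed precision. For every $S\subseteq(0,1]$ and $\varepsilon>0$, we construct a monotone function that the PBIL with margins optimises within $\bigO(n^2\log^4 n)$ evaluations with high probability, for every constant $\eta\in S$ and suitable population sizes. If $\eta$ is at distance at least $\varepsilon$ from $S$, then $2^{\Omega(n^{1/40})}$ evaluations are needed with overwhelming probability, for \emph{all} parent and offspring population sizes.
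\end{abstract}

\noindent\textbf{\textit{Index terms---}} Population-based incremental learning, Univariate marginal distribution algorithm, Learning rate, Running time analysis, Lower bounds

\section{Introduction}

An estimation of distribution algorithm (EDA) repeatedly samples $\lambda$ individuals from a probabilistic model and refits the model to the $\mu$ best of them. A basic design decision is how much of the old model to keep. The UMDA \cite{MP96} keeps nothing. The PBIL \cite{Baluja94}, also known as the cross-entropy method with smoothing, keeps a fraction $1-\eta$, where $\eta$ is the \emph{learning rate}.

Dang and Lehre \cite{DL15} bounded the expected optimisation time of the UMDA on \textsc{LeadingOnes} by $\bigO(n\lambda\log\lambda+n^2)$. The first bound for the PBIL, due to Wu et al.\ \cite{Wu17}, was larger. This led Lehre and Nguyen \cite{LN18} to ask whether the PBIL is the less efficient algorithm. They derived the bound of Dang and Lehre for the PBIL on \textsc{LeadingOnes} and \textsc{BinVal}, under a condition linking $\eta$ and $\mu/\lambda$. The general question remained. Once the population sizes are tuned, can one learning rate do anything that another cannot?

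The known effects of the learning rate suggest that it can be traded for population size. Neumann et al.\ \cite{NSW10} showed that for $\mu=1$ and $\lambda=2$ a small learning rate is efficient on \textsc{OneMax} and a large one is not, but a larger population removes the difficulty. Doerr and Zheng \cite{DZ20} showed that genetic drift acts after $\Theta(\mu/\eta^2)$ generations, so it can be delayed through either parameter (see also \cite{DD22}). Their restart scheme for the PBIL \cite{ZD23} accordingly varies the population size and keeps $\eta$ fixed. The lower bound for the UMDA on a deceptive function in \cite{LN19dlb} likewise disappears for larger populations \cite{DK21}. Exponential lower bounds for all parameter values are known for the compact genetic algorithm on jump functions \cite{Doerr21}. However, we know of no function that separates the PBIL and the UMDA superpolynomially, in either direction, when both may choose $\mu$ and $\lambda$.

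We prove such a separation for an arbitrary set $S$ of learning rates. Given $S$, a precision $\varepsilon$ and any sufficiently small constant selective pressure $\gamma_0$, we define a monotone function $f$. It consists of \textsc{LeadingOnes} on all but $o(n)$ bits, preceded by a short prefix. Our first result (Theorem~\ref{thm:upper}) is that the PBIL with $\eta\in S$, $\mu\ge n\ln^3n$ and $\mu/\lambda\approx\gamma_0$ optimises $f$ within $\bigO(n\lambda\log(n)/\eta)$ evaluations. For constant $\eta$ this is within the bound of \cite{LN18}. Our second result (Theorem~\ref{thm:lower}) is that every learning rate at distance at least $\varepsilon$ from $S$ needs exponential time. It places no restriction on $\mu$ and $\lambda$. In particular, it covers $\mu=1$, superpolynomial populations, and ratios $\mu/\lambda\to1$, with which the UMDA also takes small steps.

The construction draws on several earlier ideas. Separating parameter values by a race between a path and a trap is classical for evolutionary algorithms \cite{JW00,Witt08,Sudholt09}. That sampling variance carries an EDA across a region without a useful fitness signal is known from jump functions \cite{HS18,Doerr21,Witt23}. That weak selection leaves the last bits of \textsc{LeadingOnes} neutral was shown for the UMDA in \cite{LN19low}. The main new ingredient is a monotone gadget that measures the learning rate and cannot be misled by the choice of $\mu/\lambda$.

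Section~\ref{sec:prelim} defines the function and the algorithm and collects our tools. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound, and Section~\ref{sec:concl} concludes. The Appendix proves the general probabilistic lemmas.

\section{Preliminaries}\label{sec:prelim}

Let $\X:=\{0,1\}^n$. For a bitstring $b$, let $|b|$ be its number of ones and $\LO(b)$ its number of leading ones. We write $b=\one$ if $b$ has no zeros, $[E]$ for the indicator of an event $E$, and $\overline E$ for its complement. A function is \emph{monotone} if changing a zero into a one never decreases it. The optimisation time is the number of evaluations until a maximiser is first sampled.

\subsection{The problem}

Fix constants $\varepsilon,\gamma_0\in(0,1)$ and a non-empty set $S\subseteq(0,1]$. Put
\[
J:=\lceil 12/\varepsilon\rceil,\qquad k:=\lfloor\log_2(1/\gamma_0)\rfloor,\qquad
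a:=\lfloor k/(5J)\rfloor,\qquad d:=\lfloor a/(10J)\rfloor,
\]
\[
M:=\lfloor n^{1/40}\rfloor,\qquad B:=M^{18},\qquad N:=4M^{38}.
\]
Asymptotic notation refers to $n\to\infty$. Hidden constants may depend on $\varepsilon$ and $\gamma_0$, but not on $S$ or on the parameters of the algorithm.

The symbol $\delta$ stands for a quantity of the form $k^{C}2^{-d}$, where $C$ is an absolute constant that may change between occurrences. For fixed $\varepsilon$, such a quantity tends to zero with $\gamma_0$. \emph{Throughout, $\gamma_0$ is so small, in terms of $\varepsilon$ only, that $d\ge10$ and every $\delta$ below is less than $1/(10J)$.}

A string $x\in\X$ is split into the following blocks:
\begin{itemize}
\item three \emph{chains} $u$, $q$ and $v$, of lengths $k+M$, $k+M$ and $k+2M$;
\item a \emph{register} $g$ of length $k-d$, which contains disjoint \emph{segments} $g^1,\dots,g^J$ of length $a$ and at least one further bit;
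\item a block $w$ of length $M$;
\item a block $y$ of length $N$, and a block $z$ with the remaining $n-o(n)$ bits.
\end{itemize}
The $\bigO(M)$ bits of $u,q,v,g,w$ are the \emph{gate bits}. Let $W$ be the event $|w|\ge3M/4$. For $j=1,\dots,J$, let $c_j$ be the chain $v$ if $\dist(j/J,S)\le\varepsilon/2$, and the chain $q$ otherwise.

\begin{definition}
Consider the following ordered list of conditions.
\begin{itemize}
\item[(L1)] $\LO(u)\ge k-3d$.
\item[(L2)] $g=\one$.
\item[(L3)] For $j=1,\dots,J$, \emph{probe} $j$: \ $g^j=\one$ and $\LO(c_j)\ge k-a+\lceil a\log_2(1+j/J)\rceil$.
\item[(L4)] For $h=d,\dots,M$, \emph{rung} $h$: \ $\LO(u)\ge k+h$, or $\LO(q)\ge k+h$, or $\LO(v)\ge k+2h$.
\item[(L5)] For $s=1,\dots,M$: \ $|w|\ge s$, and at least one of $u=\one$, $q=\one$ and $W$ holds.
\item[(L6)] $v=\one$.
\end{itemize}
The \emph{gate} $\Gamma(x)$ is the position in this list of the last condition that $x$ satisfies, or $0$ if it satisfies none.
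\end{definition}

\begin{definition}
Let $\Pl(y):=3N/4$ if $|y|$ lies in the \emph{plateau} $[3N/4,\,3N/4+4B]$, and $\Pl(y):=|y|$ otherwise. Define
\[
f(x):=\Gamma(x)+[v=\one]\big(\Pl(y)+[y=\one]\LO(z)\big).
\]
\end{definition}

The function $f$ is monotone and can be evaluated in linear time. It is maximal exactly when $v$, $y$ and $z$ consist of ones.

The idea is as follows. For $\mu/\lambda\approx2^{-k}$, selection is governed by the last condition whose probability is well above $2^{-k}$. Initially this is (L2), so the first update moves the register marginals to about $(1+\eta)/2$. Probe $j$ then has probability about $2^{-k}\big((1+\eta)/(1+j/J)\big)^a$, and a probe with $j/J\approx\eta$ takes over. Its chain gets a head start and wins the race up the rungs. If the winner is not $v$, the algorithm goes on to optimise $w$, after which $v$ receives no signal.

The remaining parts deal with other population sizes. The chain $u$ catches runs with the wrong ratio $\mu/\lambda$, including those that imitate a smaller learning rate by selecting only partly from (L2). The plateau stops runs with strong genetic drift, and $z$ stops runs with $\mu/\lambda$ very close to one.

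\subsection{Population-Based Incremental Learning}

The parameters are integers $1\le\mu\le\lambda$ and $\eta\in(0,1]$, all of which may depend on $n$. Let $\gamma:=\mu/\lambda$. The algorithm starts with marginals $p_i^{(0)}=1/2$. In generation $t$ it draws $\lambda$ independent samples from the product distribution $P_t$ with marginals $p^{(t)}$. It selects the $\mu$ fittest, breaking ties uniformly at random. If $\bar x^{(t)}$ is their mean, then
\[
p_i^{(t+1)}:=\max\big\{1/n,\ \min\{1-1/n,\ (1-\eta)p_i^{(t)}+\eta\bar x_i^{(t)}\}\big\}.
\]
The margins alter each update by at most $\eta/n$. We say that $r$ consecutive generations have \emph{duration} $\eta r$.

Strings with different values of $\Gamma$ are ranked by $f$ as by $\Gamma$. Among samples with equal $\Gamma$, the order depends only on $y$, $z$ and the tie-breaking, so it is uniformly random given the gate bits. Hence the gate bits and their marginals have the same law on $f$ as on $\Gamma$. For the same reason, the gate bits and $y$ have the same law on $f$ as on $f':=\Gamma+[v=\one]\Pl(y)$.

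\subsection{Levels and selection}

A \emph{level} of a fitness function is the set of strings with a given fitness. An \emph{upper set} is the set of strings with at least a given fitness. Let $Q_t$ be the law, given $p^{(t)}$, of an individual chosen uniformly from the selected ones. We omit $t$ where possible. The next two lemmas assume $\mu<\lambda$.

\begin{lemma}\label{lem:sel}
\begin{itemize}
\item[(a)] $Q$ is a convex combination $\sum_A\omega_AP(\cdot\mid A)$ over the upper sets $A$. The density $\varphi(x):=Q(x)/P(x)$ is at most $1/\gamma$, and at most $1/P(A)$ for the smallest upper set $A$ containing $x$.
\item[(b)] Every upper set $A$ satisfies $Q(A)-P(A)\ge\frac{1-\gamma}{32}\min\{1,P(A)/\gamma\}\,P(\overline A)$.
\item[(c)] If an upper set $A$ has $P(A)\ge2\gamma$, then $Q(\overline A)\le\frac{4P(\overline A)}{\lambda P(A)}\le\frac{4\gamma P(\overline A)}{P(A)}$.
\end{itemize}
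\end{lemma}

Write $\omega_0$ for the weight of $A=\X$. It equals the value of $\varphi$ on the lowest level. Let $D_i:=Q(x_i=1)-p_i$.

Now let the fitness be monotone. Bit $i$ is \emph{pivotal} in $x$ if setting it to zero lowers the fitness. Let $E_i(A)$ be the set of $x\in A$ that leave $A$ when bit $i$ is set to zero. The \emph{rate} of bit $i$ is
\[
\rho_i:=\sum_A\omega_AP(E_i(A)\mid A)\in[0,1].
\]
For an increasing event $A$ we have $\Cov_P(x_i,[A])=(1-p_i)P(E_i(A))$. The Efron--Stein inequality \cite{BLM13}, applied to the indicator of $A$, states that
\begin{equation}\label{eq:ES}
\sum_i\Cov_P(x_i,[A])\ge P(A)P(\overline A).
\end{equation}

\begin{lemma}\label{lem:rate}
For a monotone fitness function,
\begin{itemize}
\item[(a)] $D_i=\sum_A\omega_A\Cov_P(x_i,[A])/P(A)=(1-p_i)\rho_i$, and all summands are non-negative;
\item[(b)] $\rho_i\le Q(i\text{ is pivotal})-\omega_0P(i\text{ is pivotal})$;
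\item[(c)] $\sum_iD_i\ge\frac{1-\gamma}{32}P(A)P(\overline A)$ for every upper set $A$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:sel}(a). For (b), note that $E_i(\X)$ is empty and that $i$ is pivotal on every $E_i(A)$. By (a) and \eqref{eq:ES}, $\sum_iD_i\ge\sum_A\omega_AP(\overline A)$. The right-hand side is at least the total variation distance between $Q$ and $P$, so (c) follows from Lemma~\ref{lem:sel}(b).
\end{proof}

If no level has probability above $1-2\kappa$, then some upper set has probability in $[\kappa,1-\kappa]$. We will use Lemma~\ref{lem:rate}(c) in this situation.

\subsection{Other tools}

The first lemma bounds the sampling noise. For neutral bits it is due to Doerr and Zheng \cite{DZ20}.

\begin{lemma}\label{lem:noise}
For every fitness function and initial model, every bit $i$, all $s<t$ and all $\zeta>0$,
\[
\Pr\Big(\Big|\eta\sum_{r=s}^{t-1}\big(\bar x_i^{(r)}-Q_r(x_i=1)\big)\Big|>\zeta\Big)
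\le2\exp\Big(-\Omega\Big(\frac{\zeta^2\mu}{\eta^2(t-s)}\Big)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:neutral}
Suppose that the fitness does not depend on the bits in a set $I$, and that the PBIL starts from marginals $p$. In any fixed sample of generation $t$, the bits in $I$ are independent with means $m_t(p_i)$. The function $m_t$ is non-decreasing and $1$-Lipschitz, and $m_t(1-p)=1-m_t(p)$. In particular, $m_t(p)\le\max\{p,1/2\}$.
\end{lemma}

\begin{lemma}\label{lem:anti}
Let $X$ be a sum of independent Bernoulli variables, with variance $\sigma^2\ge1/12$. Then $\max_s\Pr(X=s)$ is $\bigO(1/\sigma)$ and is at most an absolute constant less than one.
\end{lemma}

\section{Runtime Analysis of the PBIL for Learning Rates in $S$}\label{sec:upper}

We first study the PBIL on $\Gamma$. The set-up and Lemmas~\ref{lem:four} and~\ref{lem:probe} apply to all learning rates and are used again in Section~\ref{sec:lower}.

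Write $p_i^{(t+1)}=p_i^{(t)}+\eta D_i^{(t)}+\xi_i^{(t)}$, so that $\xi_i^{(t)}$ collects the sampling noise and the effect of the margins. Let $T:=M^3$. By Lemma~\ref{lem:noise}, and since $T/n=o(M^{-2})$, a given window $[s,t)$ of duration at most $T$ satisfies
\begin{equation}\label{eq:calm}
\Big|\sum_{r=s}^{t-1}\xi_i^{(r)}\Big|\le M^{-2}
\end{equation}
except with probability $2\exp(-\Omega(\mu/(\eta M^7)))$. A run is \emph{calm} if \eqref{eq:calm} holds for all gate bits and all $s<t\le T/\eta$. If $\mu/\eta\ge M^8$, a union bound shows that the run is calm with probability $1-\exp(-\Omega(\mu/(\eta M^7)))$.

\emph{In Lemmas~\ref{lem:four}--\ref{lem:close} we consider a calm run on $\Gamma$ with $2^{-M/10}\le\gamma\le1-1/M$, and only generations $t\le T/\eta$.} These lemmas are deterministic statements about such a run.

Put $\theta_i^{(t)}:=1-\prod_{s<t}(1-\eta\rho_i^{(s)})$. This is non-decreasing in $t$, and
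\begin{equation}\label{eq:theta}
\theta_i^{(t)}\le\eta\sum_{s<t}\rho_i^{(s)}\le-\ln\big(1-\theta_i^{(t)}\big).
\end{equation}
By Lemma~\ref{lem:rate}(a), the error $e_t:=p_i^{(t)}-(1+\theta_i^{(t)})/2$ satisfies $e_0=0$ and $e_{t+1}=(1-\eta\rho_i^{(t)})e_t+\xi_i^{(t)}$. Summation by parts shows that $e_t$ is a convex combination of the sums in \eqref{eq:calm}. Hence $|e_t|\le M^{-2}$, and every set $I$ of gate bits satisfies
\begin{equation}\label{eq:prod}
P_t(x_i=1\text{ for all }i\in I)=(1\pm o(1))\,2^{-|I|}\prod_{i\in I}\big(1+\theta_i^{(t)}\big).
\end{equation}
In particular, this probability is at least $2^{-|I|-1}$.

The \emph{exposure} of a block at time $t$ is the sum of $\eta\rho_i^{(s)}$ over its bits $i$ and all $s<t$. The block is \emph{dormant} if its exposure is at most $1/2$. By \eqref{eq:theta} and \eqref{eq:prod}, any $r$ bits of a dormant block are all ones with probability at most $2^{1-r}$. If $w$ is dormant, Hoeffding's inequality gives $P(W)\le2^{-M/6}$. We always prove dormancy by induction on $t$: we assume that it has held so far, and show that the exposure, including the current generation, is at most $\delta$.

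Call the first $k-a$ bits of a chain its \emph{head}. Every requirement on a chain includes its whole head. So the head bits share one rate, written $\rho_u$, $\rho_q$ or $\rho_v$, and no other bit of the chain has a larger rate. Let $\rho_g$ be the rate of a register bit outside the segments, and $\rho_{g^j}$ the rate of a bit in segment $j$. We use the same subscripts for $\theta$.

Let $A_+:=\{\Gamma>0\}$, let $F_j$ be the level of probe $j$, and let $A_h$ be the upper set that starts at rung $h$. Thus $x\in A_h$ if and only if $x$ satisfies rung $h$ or $W$. The \emph{decision time} is
\[
\tau:=\min\big\{t:\max\{\theta_u^{(t)},\theta_q^{(t)},\theta_v^{(t)}\}\ge1/J\big\}.
\]
From time $\tau$ on, the head of some chain contributes to the product in \eqref{eq:prod} a factor of at least
\begin{equation}\label{eq:boost}
(1+1/J)^{k-a}\ge2^{(k-a)/J}\ge2^{4a}.
\end{equation}

\begin{lemma}\label{lem:four}
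For $t<\tau$ we have $\rho_u+\rho_q+\rho_v+\rho_g\ge(1-\delta)(1-\omega_0)-2^{-\Omega(M)}$.
\end{lemma}
\begin{proof}
Before $\tau$, equation \eqref{eq:prod} shows that a head consists of ones with probability at most $2^{-d}$, and a whole chain with probability at most $2^{-M/2}$. While $w$ is dormant, we therefore have $Q(A_M)\le P(A_M)/\gamma=2^{-\Omega(M)}$. Bits of $w$ are pivotal only in $A_M$, so $w$ stays dormant.

Let $A\ne\X$ be an upper set not contained in $A_M$. Then $A$ is the union of $W$ and four events $A^u,A^q,A^v,A^g$. Here $A^c$ collects the alternatives that involve the chain $c$, and $A^g$ is $\{g=\one\}$ or empty. Of any two of these four events, one requires a head on which the other does not depend. Their intersection thus has probability at most $2^{-d}P(A)$.

A string outside $A_M$ that lies in exactly one of the four events leaves $A$ when the corresponding head bit or register bit is set to zero. So $A$ contributes at least $\omega_A(1-6\cdot2^{-d}-P(A_M\mid A))$ to the sum of the four rates. This bound is trivial for $A\subseteq A_M$. Summing over $A\ne\X$ proves the claim.
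\end{proof}

The next lemma says that, unless selection is weak, only probes close to $\eta$ matter.

\begin{lemma}\label{lem:probe}
Let $\gamma\le2^{-k+2d}$. Then $\eta\tau\le3$. Moreover, if $t<\tau$, $|j/J-\eta|\ge6/J$, and $c_j$ is dormant at time $t$, then $Q_t(F_j)\le\delta$.
\end{lemma}
\begin{proof}
Since $P(A_+)\ge2^{-k+3d-1}$, Lemma~\ref{lem:sel}(c) gives $\omega_0=Q(\overline{A_+})/P(\overline{A_+})\le\delta$. By Lemma~\ref{lem:four},
\begin{equation}\label{eq:sum}
\rho_u+\rho_q+\rho_v+\rho_g\ge1-\delta\qquad\text{for }t<\tau.
\end{equation}
A bit of segment $j$ occurs only in (L2) and in probe $j$. Hence
\begin{equation}\label{eq:seg}
\rho_g\le\rho_{g^j}\le\rho_g+Q(F_j).
\end{equation}
We have $(1+\frac1{2J})^a\ge2^{5d}$, so \eqref{eq:prod} yields two facts.
\begin{itemize}
\item[(i)] If $\theta_g\ge(j+1)/J$, then probe $j$ holds with probability at least $2^{-k+4d}$. By Lemma~\ref{lem:sel}(c), all levels below $F_j$ together have $Q$-mass at most $\delta$.
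\item[(ii)] If $\theta_{g^j}\le(j-1)/J$ and $c_j$ is dormant, then probe $j$ holds with probability at most $2^{-k-4d}$. By Lemma~\ref{lem:sel}(a), $Q(F_j)\le2^{-k-4d}/P(A_d)\le2^{1-3d}$.
\end{itemize}

By (i) with $j=1$, we have $\rho_g\le\delta$ as soon as $\theta_g\ge2/J$. One generation raises $\theta_g$ by at most $\eta$. Let $t<\tau$. As $J\ge13$, inequality \eqref{eq:theta} gives $\eta\sum_{s<t}\rho_g^{(s)}\le1.2+\delta\eta t$, and the corresponding sum for each head is at most $0.1$. Together with \eqref{eq:sum} this gives $\eta t\le2$, and so $\eta\tau\le3$.

It also follows that $\theta_g^{(t)}\le2/J+\eta+\delta$. If $\tau>1$, then \eqref{eq:sum} in generation $0$ gives $\theta_g^{(1)}=\eta\rho_g^{(0)}\ge\eta-\delta-3/J$. Thus the register records the learning rate:
\[
\eta-4/J\le\theta_g^{(t)}\le\eta+3/J\qquad\text{for }1\le t<\tau.
\]

Suppose that $j/J\le\eta-6/J$. For $t=0$ we apply (ii). For $t\ge1$ we have $\theta_g\ge(j+2)/J$, and we apply (i) to probe $j+1$.

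Suppose that $j/J\ge\eta+6/J$. If (ii) applied in all earlier generations, then \eqref{eq:seg} gives
\[
\theta_{g^j}^{(t)}\le\theta_g^{(t)}+\eta\sum_{s<t}Q_s(F_j)\le\eta+4/J\le(j-1)/J.
\]
So (ii) applies again, and the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:open}
If $\eta\in S$, $\gamma_0/2\le\gamma\le2\gamma_0$ and $\mu\ge n\ln^3n$, then $P_t(v=\one)\ge1/8$ for some $t\le T/\eta$.
\end{lemma}
\begin{proof}
Note that $2^{-k-2}\le\gamma\le2^{-k+1}$. We show along the way that $u$, $q$ and $w$ stay dormant. A bit of $w$ is pivotal only if $u=\one$, $q=\one$ or $W$ holds. This event has $Q$-mass $2^{-\Omega(M)}$, which settles $w$.

The $r$-th bit of $u$ is pivotal in a string of $A_h$ only if $\LO(u)\ge\max\{r,k+h\}$, and likewise for $q$. We use $Q\le P/\gamma$ and sum over $r$. In the bound of Lemma~\ref{lem:rate}(b), the strings of $A_h$ then contribute at most
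\begin{equation}\label{eq:leak}
16(k+h+1)2^{-h}
\end{equation}
to the total rate of the bits of $u$ and $q$.

Consider $t<\tau$. Outside $A_d$, bits of $u$ or $q$ are pivotal only in the level of (L1) and in the levels $F_j$ with $c_j=q$, and then at most $k$ of them are. The level of (L1) has $Q$-mass at most $\delta$ by Lemma~\ref{lem:sel}(c), because $P(g=\one)\ge2^{-k+d-1}$. If $c_j=q$, then $|j/J-\eta|>\varepsilon/2\ge6/J$, so $Q(F_j)\le\delta$ by Lemma~\ref{lem:probe}. With \eqref{eq:leak} for $h=d$ and $\eta\tau\le3$, the exposure of $u$ and $q$ at time $\tau$ is at most $\delta$. Hence $\theta_v^{(\tau)}\ge1/J$, and \eqref{eq:boost} gives
\[
P_\tau(\LO(v)\ge k+2d)\ge2^{-k-2d-1+4a}\ge4\gamma.
\]

Divide the subsequent generations into phases $h=d,\dots,M-1$, where phase $h$ has $\lceil2\ln(2k+4h)/\eta\rceil$ generations. Suppose that phase $h$ starts with $P(\LO(v)\ge k+2h)\ge4\gamma$. By \eqref{eq:prod} this probability stays above $2\gamma$, so $Q(\overline{A_h})\le2/\mu$ by Lemma~\ref{lem:sel}(c).

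Let $i$ be one of the first $k+2h$ bits of $v$. A string of $A_h$ with $x_i=0$ satisfies $\max\{\LO(u),\LO(q)\}\ge k+h$ or $W$. This event is independent of $x_i$ and has probability at most $\delta\gamma$. Therefore
\[
1-\rho_i=\frac{Q(x_i=0)}{1-p_i}\le\frac{2n}{\mu}+\delta\le\frac12.
\]
At the end of the phase we have $1-\theta_i\le1/(2k+4h)$ for all these bits. Then $P(\LO(v)\ge k+2h+2)\ge1/8\ge4\gamma$, as the next phase requires.

The phases have total duration $\bigO(M\log M)=o(T)$. By \eqref{eq:leak}, they add at most
\[
\sum_{h=d}^{M-1}\big(2\ln(2k+4h)+1\big)\big(16(k+h+1)2^{-h}+\bigO(M/\mu)\big)\le\delta
\]
to the exposure of $u$ and $q$. The last phase ends with $P(v=\one)\ge1/8$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\eta\in S$ with $\eta\ge2^{-n}$, let $\mu\ge n\ln^3n$, and let $\gamma_0/2\le\mu/\lambda\le2\gamma_0$. With probability $1-\exp(-\Omega(\mu/(n\log n)))$, the PBIL with margins optimises $f$ within $\bigO(n\lambda\log(n)/\eta)$ evaluations. If $\mu\ge n^3$, the same bound holds in expectation.
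\end{theorem}
\begin{proof}
We consider an initial part of the run of duration $\bigO(n\log n)$.

\step{1} We exclude two kinds of failure. First, we assume that the sum in Lemma~\ref{lem:noise} is at most $1/6$ in absolute value, for all bits and all windows. Then all marginals stay at least $1/3$. Indeed, $D_i\ge0$, and the upper margin has no effect after the last time at which $p_i\ge1/2$.

Second, consider an upper set of the form $\{x_i=1\text{ for all }i\in I\}$. Whenever it has probability at least $1/9\ge2\gamma$, we assume that all selected individuals lie in it. By a Chernoff bound, this fails with probability at most $e^{-\mu/4}$ each time. Once such a set has probability at least $1/9$, the marginals in $I$ never decrease. They reach $1-1/n$ within $\lceil\ln(n)/\eta\rceil$ generations, and we then call them \emph{fixed}.

By a union bound, both assumptions hold, and the run of the gate bits is calm, with the probability stated in the theorem.

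\step{2} By Lemma~\ref{lem:open} and Step 1, the bits of $v$ are fixed after duration $T+\bigO(\log n)$.

\step{3} We claim that $P(y=\one)\ge1/2$ occurs within a further duration $\bigO(N)$. Until then, $\sum_{i\in y}(1-p_i)>1/2$, so $|y|$ has variance at least $1/6$. By Lemma~\ref{lem:anti}, each value of $|y|$ has probability $1-\Omega(1)$ at most.

The same is true of the whole plateau. If $\E|y|\ge0.9N$, its probability is at most $1/2$, by Markov's inequality for $N-|y|$. Otherwise the variance is at least $N/30$, and its probability is $\bigO(B/\sqrt N)=o(1)$.

Since $P(v=\one)=1-o(1)$, Lemma~\ref{lem:rate}(c) for $f'$ gives $\sum_iD_i=\Omega(1)$. Here the sum is over the gate bits and $y$, which are at most $2N$ bits. The margins cost these bits $o(1)$ in total per unit of duration, and the noise costs them at most $N/3$ over the whole window. The sum of their marginals cannot exceed $2N$, so the claim follows. By Step 1, the bits of $y$ are then fixed within duration $\bigO(\log n)$.

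\step{4} Suppose that $v$, $y$ and the first $r$ bits of $z$ are fixed. The upper set $\{v=\one,\ y=\one,\ \LO(z)\ge r+1\}$ then has probability at least $1/(3e)>1/9$. So the next bit of $z$ is fixed within duration $\ln n+1$. An optimum is thus sampled within total duration $\bigO(n\log n)$.

\step{5} Because of the margins, every sample is optimal with probability at least $n^{-n}$. For $\mu\ge n^3$, failures therefore add at most $(n^n+\lambda)\exp(-\Omega(n^2/\log n))=o(\lambda)$ to the expectation.
\end{proof}

For $\mu=\lceil n\ln^3n\rceil$ and constant $\eta\in S$, the bound is $\bigO(n^2\log^4n)$.

\section{Runtime Analysis of the PBIL for Other Learning Rates}\label{sec:lower}

We begin by showing that a calm run with a wrong learning rate optimises $w$ instead of $v$. The standing assumptions of Section~\ref{sec:upper} apply to the next lemma. Let $\Delta_t:=\sum_{i\in w}(1-p_i^{(t)})$.

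\begin{lemma}\label{lem:close}
If $\dist(\eta,S)\ge\varepsilon$, then $v$ is dormant for all $t\le T/\eta$, and $\Delta_t\le1/4$ for some $t\le T/\eta$.
\end{lemma}
\begin{proof}
While $v$ is dormant, $Q(v=\one)\le2^{-2M}/\gamma=2^{-\Omega(M)}$. Strings with $v=\one$ thus contribute $o(1)$ to the exposure of $v$.

\step{1} \emph{Before $\tau$, when $\gamma\le2^{-k+2d}$.} If $c_j=v$, then $|j/J-\eta|\ge\varepsilon/2\ge6/J$, so $Q(F_j)\le\delta$ by Lemma~\ref{lem:probe}. A string in the level of rung $h$ has at most $k+2h$ pivotal bits in $v$, and none unless $\LO(v)\ge k+2h$. On this level, $\varphi\le1/P(A_h)\le2^{k+h+1}$. Hence
\[
\sum_{i\in v}\rho_i\le kJ\delta+\sum_{h\ge d}(k+2h)2^{2-h}+o(1).
\]
Since $\eta\tau\le3$, the exposure of $v$ up to time $\tau$ is at most $\delta$.

\step{2} \emph{Before $\tau$, when $\gamma>2^{-k+2d}$.} In this case we show that $g$ and $q$ stay dormant as well. Then $P(A_+)\le1/2$, as $w$ is dormant by the proof of Lemma~\ref{lem:four}. Moreover, the expected number under $P$ of pivotal bits in $g$, $q$ and $v$ is at most
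\[
k2^{1-k+d}+8kJ\,2^{-k}+\sum_{h\ge d}(k+2h)2^{2-k-h}+o(1)\le\delta\,2^{-k+2d}.
\]
The four terms come from (L2), (L3), (L4) and the higher levels.

The function $1/\gamma-\varphi$ is non-negative and has mean $(1-\gamma)/\gamma$ under $P$. It equals $1/\gamma-\omega_0$ outside $A_+$. Therefore $\varphi-\omega_0\le1/\gamma-\omega_0\le2(1-\gamma)/\gamma$. On the other hand, Lemma~\ref{lem:sel}(b) gives
\[
1-\omega_0=\frac{Q(A_+)-P(A_+)}{P(\overline{A_+})}\ge\frac{1-\gamma}{32\gamma}\,2^{-k+2d}=\Omega(1/M).
\]
By Lemma~\ref{lem:rate}(b), the bits of $g$, $q$ and $v$ have total rate at most $\delta(1-\omega_0)$. Lemma~\ref{lem:four} now gives $\rho_u\ge(1-\omega_0)/2$. By \eqref{eq:theta}, the values $\eta\rho_u^{(s)}$ with $s<\tau$ sum to at most $1.1$. So the exposure of $g$, $q$ and $v$ up to time $\tau$ is at most $\delta$.

\step{3} \emph{From $\tau$ on.} By Steps 1 and 2, the head that reaches $1/J$ at time $\tau$ belongs to $u$ or $q$. We bound the contribution of each upper set $A$ to the exposure of $v$. If $A$ starts in (L5) or (L6), then $E_i(A)\subseteq\{v=\one\}$ for $i\in v$, and these strings have been dealt with.

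Otherwise, let $A$ start at rung $h$, or in (L1)--(L3), in which case we put $h:=d$. Then $A=A^\circ\cup W$, where $A^\circ$ depends on a set $I_A$ of at most $4(k+2h)$ bits, none of them in $w$. Let $U$ be the union of those alternatives in $A^\circ$ that do not involve $v$. Then $U\subseteq A^\circ\subseteq U\cup L$, where
\[
L:=\{\LO(v)\ge k+2h\}\ \text{ for a rung},\qquad L:=\{\LO(v)\ge k-a\}\ \text{ for (L1)--(L3)}.
\]
In both cases $P(L)\le2^{2-h}P(A^\circ)$. For a rung this holds because $P(A^\circ)\ge2^{-k-h-1}$. For (L1)--(L3) it holds because $A^\circ$ contains rung $d$, which has probability at least $2^{-k-d-1+4a}$ by \eqref{eq:boost}.

The events $L$, $U$ and $W$ are independent, and $P(L)\le1/2$. For $i\in v$ we get
\[
P(E_i(A))\le P(L\cap\overline U\cap\overline W)\le2P(L)P(\overline A)\le2^{3-h}P(A^\circ)P(\overline A).
\]
Inequality \eqref{eq:ES} for $A^\circ$ gives
\[
\sum_{l\in I_A}\Cov_P(x_l,[A])=P(\overline W)\sum_{l\in I_A}\Cov_P(x_l,[A^\circ])\ge P(A^\circ)P(\overline A).
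\]
With Lemma~\ref{lem:rate}(a), these two estimates yield
\[
\omega_AP(E_i(A)\mid A)\le2^{3-h}\sum_{l\in I_A}D_l.
\]
A marginal can rise by at most $1/2$, so \eqref{eq:calm} implies
\begin{equation}\label{eq:budget}
\eta\sum_{s<t}D_l^{(s)}\le1\qquad\text{for every gate bit }l.
\end{equation}
For $i\in v\setminus I_A$ the set $E_i(A)$ is empty. Over all generations from $\tau$ on, $A$ therefore contributes at most $|I_A|^22^{3-h}$ to the exposure of $v$. These contributions sum to at most $\delta$, so $v$ stays dormant.

\step{4} Suppose that $\Delta_t>1/4$. We claim that every level has probability at most $1-\Omega(1)$. Recall that all gate marginals are at least $1/3$.
\begin{itemize}
\item Below rung $d$, this holds because $P(A_d)\ge2^{-k-d-1}$.
\item For a rung $h<M$, it holds because $P(A_{h+1})\ge3^{-4}P(A_h)$.
\item On the level of rung $M$ and on each level of (L5), $|w|$ is constant. The variance of $|w|$ is at least $\Delta_t/3\ge1/12$, so Lemma~\ref{lem:anti} applies.
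\item For (L6), it holds because $v$ is dormant.
\end{itemize}
Lemma~\ref{lem:rate}(c) gives $\sum_iD_i=\Omega(1/M)$. If this held for all $t\le T/\eta$, the left-hand sides of \eqref{eq:budget} would sum to $\Omega(M^2)$. This is impossible, as there are only $\bigO(M)$ gate bits.
\end{proof}

We now return to $f$ and to arbitrary parameters. Let $H:=2^{cM}$ for a sufficiently small constant $c\in(0,1/10)$. In each of the next three lemmas we exclude $\bigO(MH^3)$ events. Each has probability $2^{-\Omega(M)}$, with a constant that does not depend on $c$. So their union has probability $2^{-\Omega(M)}$. We say that the PBIL \emph{fails} if, with probability $1-2^{-\Omega(M)}$, it samples no optimum in the first $H$ generations.

\begin{lemma}\label{lem:lock}
If $\lambda\le H$, $\gamma\le1-1/M$, $\mu/\eta\ge M^8$ and $\dist(\eta,S)\ge\varepsilon$, then the PBIL fails.
\end{lemma}
\begin{proof}
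It suffices to show that the run on $\Gamma$ samples no string with $v=\one$. We have $\gamma\ge1/H\ge2^{-M/10}$, and the run is calm with probability $1-2^{-\Omega(M)}$. Let $t^*$ be the first generation with $\Delta_{t^*}\le1/4$. In a calm run, Lemma~\ref{lem:close} shows that $t^*$ exists and that the marginals of $v$ are at most $0.8$ up to time $t^*$. A sample from such marginals has $v=\one$ with probability at most $0.8^{2M}$.

From $t^*$ on, use the same random choices for a second run with the fitness function $|w|$. The two runs agree as long as all samples satisfy $W$ and $v\ne\one$. By Lemma~\ref{lem:neutral}, each sample of the second run has $v=\one$ with probability at most $0.8^{2M}$. While $\Delta_t\le1/2$, a sample violates $W$ with probability $2^{-\Omega(M)}$. It remains to show that $\Delta_t\le1/2$ holds for $H$ generations of the second run.

We may assume \eqref{eq:calm} for the bits of $w$ in all windows of duration at most $T$ within these generations. Suppose that $t$ is the first generation with $\Delta_t>1/2$, and let $s<t$ be the last one with $\Delta_s\le1/4$. If $t-s\le T/\eta$, then $D_i\ge0$ gives $\Delta_t\le1/4+1/M$, a contradiction. Otherwise $1/2\le P(w=\one)\le e^{-1/4}$ holds in the $\lfloor T/\eta\rfloor$ generations before $t$. Lemma~\ref{lem:rate}(c) then gives $\Delta_t\le1/2-\Omega(T/M)+1/M<0$, again a contradiction.
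\end{proof}

The next lemma handles strong genetic drift. The decay of the sampling variance is well known for neutral bits \cite{FKK16,DZ20,DD22}. We need it under selection.

\begin{lemma}\label{lem:drift}
If $\lambda\le H$ and $\mu/\eta<M^8$, then the PBIL fails.
\end{lemma}
\begin{proof}
In this proof, all sums and vectors range over the bits of $y$. Let
\[
\nu_t:=\sum_ip_i^{(t)},\qquad V_t:=\sum_ip_i^{(t)}(1-p_i^{(t)}),\qquad R_t:=\sqrt{V_tM}+M.
\]
For a sample $y$, put $e:=y-p$. By Bernstein's inequality, we may assume that all samples, and all pairs of different samples of one generation, satisfy
\[
\Big|\sum_ie_i\Big|\le R_t,\qquad\Big|\sum_i(1-2p_i)e_i\Big|\le R_t,\qquad|\langle e,e'\rangle|\le R_t.
\]
Indeed, each of these sums has independent centred terms in $[-1,1]$ and variance at most $V_t$.

Since $e_i^2=p_i(1-p_i)+(1-2p_i)e_i$, we have $\|e\|^2\ge V_t-R_t$. Whichever $\mu$ samples are selected, their mean $\bar e$ thus satisfies $\|\bar e\|^2\ge V_t/\mu-R_t$. The margins change $V_{t+1}$ by at most $\eta$, so
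\begin{align*}
V_{t+1}&\le V_t+\eta\sum_i(1-2p_i)\bar e_i-\eta^2\|\bar e\|^2+\eta\\
&\le\Big(1-\frac{\eta}{M^8}\Big)V_t+3\eta R_t\le\Big(1-\frac{\eta}{2M^8}\Big)V_t+5\eta M^9.
\end{align*}
The last step uses $3\sqrt{V_tM}\le V_t/(2M^8)+9M^9/2$. For $t\ge t_0:=\lceil M^9/\eta\rceil$ we obtain $V_t\le11M^{17}=o(B)$ and $R_t=o(B)$. Also $|\nu_{t+1}-\nu_t|\le\eta(R_t+1)$ for all $t$. Up to time $t_0$, we therefore have $|\nu_t-N/2|=\bigO(M^9\sqrt{NM})=o(N)$.

Suppose that $y=\one$ is sampled. Let $t_2$ be the first generation with $\nu_{t_2}\ge3N/4+3B$. Let $t_1<t_2$ be the last generation before it with $\nu_{t_1}\le3N/4+B$. Then $t_1\ge t_0$ and $\nu_{t_1}\ge3N/4+B-o(B)$. All samples of generations $t_1,\dots,t_2-1$ lie on the plateau, and the first sample of generation $t_2$ has $|y|\ge\nu_{t_1}+B$. On the plateau, $f$ ranks strings as $\Gamma$ does. So the same sample occurs in the run that uses the same random choices but switches to the fitness $\Gamma$ at time $t_1$.

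We bound the probability of such a sample in the switched run, for fixed $t_1$ and $t_2$. Condition on a model at time $t_1$ with $\nu:=\nu_{t_1}\ge3N/4$ and $V:=V_{t_1}\le11M^{17}$. Let $N_1$ be the number of marginals above $1/2$, and $N_0:=N-N_1$. As $\sum_i\min\{p_i,1-p_i\}\le2V$, we have $|N_1-\nu|\le2V$, and hence $N_1\ge2N_0$.

Put $\beta:=m_{t_2-t_1}(1/n)$. By Lemma~\ref{lem:neutral}, the bits of the sample are independent, and bit $i$ has mean at most $\min\{1-\beta,\ \beta+p_i\}$. Therefore
\[
\E\,2^{|y|}\le(2-\beta)^{N_1}\exp(\beta N_0+2V)\le2^{N_1}\exp(2V).
\]
Markov's inequality gives $\Pr(|y|\ge\nu+B)\le2^{-B+5V}=2^{-\Omega(B)}$. A union bound over $t_1$ and $t_2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:weak}
If $\lambda\le H$ and $\gamma>1-1/M$, then the PBIL fails.
\end{lemma}
\begin{proof}
Either $\mu=\lambda$ or $\lambda>M$. Because of the margins, a sample has $\LO(z)\ge\lceil n/2\rceil$ with probability at most $e^{-1/2}$. We may therefore assume that at most $\mu$ samples per generation have this property. This is trivial if $\mu=\lambda$, and follows from Hoeffding's inequality otherwise.

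The algorithm then selects the same individuals as it would if $\LO(z)$ were replaced by $\min\{\LO(z),\lceil n/2\rceil\}$ in $f$. The modified function ignores at least $n/3$ bits of $z$. By Lemma~\ref{lem:neutral}, each sample of the modified run has $z=\one$ with probability at most $2^{-n/3}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\dist(\eta,S)\ge\varepsilon$. For all population sizes $1\le\mu\le\lambda$, the optimisation time of the PBIL with margins on $f$ is at least $2^{\Omega(n^{1/40})}$ with probability $1-2^{-\Omega(n^{1/40})}$. The constants do not depend on $\mu$, $\lambda$ or $\eta$.
\end{theorem}
\begin{proof}
If $\lambda>H$, the first $H$ samples are uniform, and each is optimal with probability $2^{-n+o(n)}$. If $\lambda\le H$, one of Lemmas~\ref{lem:lock}, \ref{lem:drift} and~\ref{lem:weak} applies.
\end{proof}

We can now compare the two algorithms. Below, \emph{efficient} means polynomial expected optimisation time for suitable $\mu$ and $\lambda$. \emph{Inefficient} means that the bound of Theorem~\ref{thm:lower} holds for all $\mu$ and $\lambda$.

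\begin{corollary}
Let $\varepsilon\in(0,1)$. Each of the following holds for some monotone function.
\begin{itemize}
\item[(a)] The PBIL is efficient for every $\eta\in[1/n,1-\varepsilon]$, and the UMDA is inefficient.
\item[(b)] The UMDA is efficient, and the PBIL is inefficient for every $\eta\le1-\varepsilon$.
\item[(c)] For a given $\eta_0\in(0,1]$, the PBIL is efficient for $\eta=\eta_0$ and inefficient whenever $|\eta-\eta_0|\ge\varepsilon$.
\end{itemize}
Moreover, let $F$ be a fixed finite set of learning rates. There is a monotone function on which the PBIL is efficient for some constant $\eta$, while every restart strategy with learning rates from $F$ needs $2^{\Omega(n^{1/40})}$ evaluations with probability $1-2^{-\Omega(n^{1/40})}$. This holds even if the strategy chooses the parameters of each run based on the earlier runs.
\end{corollary}
\begin{proof}
For (a)--(c), apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $S=(0,1-\varepsilon]$, $S=\{1\}$ and $S=\{\eta_0\}$. For the last claim, take $S=\{\eta_0\}$ with $\eta_0\notin F$, and $\varepsilon=\dist(\eta_0,F)$. For some constant $c'>0$, each run succeeds within $2^{c'M}$ evaluations with probability at most $2^{-c'M}$, given the earlier runs. A budget of $2^{c'M/2}$ evaluations allows at most that many runs, so a union bound applies.
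\end{proof}

\section{Conclusions}\label{sec:concl}

The agreement between the bounds for the PBIL and the UMDA on \textsc{LeadingOnes} and \textsc{BinVal} does not extend to all monotone functions. Incremental learning can reduce the optimisation time from exponential to polynomial, and it can also do the reverse. Up to any fixed precision, every set of learning rates is the set of efficient ones for some monotone function. No choice of population sizes compensates for a wrong learning rate, so a scheme that tunes only $\mu$ and $\lambda$ can lose an exponential factor.

Our functions are constructed for this purpose and have large plateaus. The upper bound needs $\mu/\lambda$ within a constant factor of the value for which the function is built, and we have not optimised the exponent $1/40$. It remains open whether a similar separation occurs on a natural combinatorial problem, and whether one holds against a UMDA that changes $\mu$ and $\lambda$ during a run.

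\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:sel}]
A sample equal to $x$ is selected with probability $\gamma\varphi(x)$, and this is a non-decreasing function of the fitness of $x$. So $\varphi\le1/\gamma$, and $\varphi$ is a non-negative combination of indicators of upper sets. Since $\varphi$ has mean one under $P$, part (a) follows.

For an upper set $A$ we have $Q(A)=G(P(A))$, where $G(s):=\E\min\{\Bin(\lambda,s),\mu\}/\mu$. For $s\ge2\gamma$, Chebyshev's inequality gives
\[
1-G(s)\le\Pr(\Bin(\lambda,s)<\mu)\le\frac{4(1-s)}{\lambda s}.
\]
This proves (c), as $1/\lambda\le\gamma$.

The derivative $G'(s)=\Pr(\Bin(\lambda-1,s)<\mu)/\gamma$ is non-increasing. So $G(s)-s$ is concave, and it vanishes at $0$ and $1$. For $s\le\gamma/16$, Chebyshev's inequality and $1-\gamma\ge1/(\mu+1)$ give
\[
\Pr(\Bin(\lambda-1,s)\ge\mu)\le\frac{\mu/16}{(15\mu/16)^2}\le\frac1{4\mu}\le\frac{1-\gamma}2.
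\]
Hence $G(s)-s\ge(1-\gamma)s/(2\gamma)$ for $s\le\gamma/16$. By concavity, $G(s)-s\ge(1-\gamma)(1-s)/32$ for $s\ge\gamma/16$. These two bounds imply (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Condition on the current model, and break ties by giving each sample an independent uniform label. Consider the set of best pairs of string and label that has probability exactly $\gamma$. Let $Y$ be the number of samples in this set, and $Y_i$ the number of those with $x_i=1$. Both are binomial, with $\E Y_i\le\E Y=\mu$.

These $Y$ samples either contain the selected ones or are contained in them. So $|\mu\bar x_i-Y_i|\le|Y-\mu|$, and Chernoff bounds give
\[
\Pr\big(|\bar x_i-\E Y_i/\mu|>2\alpha\big)\le4\exp(-\mu\alpha^2/3)\qquad\text{for all }\alpha>0.
\]
(For $\alpha>1$ the event is empty.) By the standard equivalence between Gaussian tails and bounds on the moment generating function \cite{BLM13}, it follows that $\E\exp(\beta(\bar x_i-\E\bar x_i))\le\exp(\bigO(\beta^2/\mu))$ for all real $\beta$. Multiplying these conditional bounds over $t-s$ generations and applying Markov's inequality proves the lemma.
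\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neutral}]
Selection is independent of the bits in $I$. Their marginals are therefore independent copies of the chain that replaces $p$ by $(1-\eta)p+\eta\Bin(\mu,p)/\mu$ and then applies the margins. This gives the independence, with $m_t(p)$ the mean of the chain after $t$ steps.

Run two copies from $p\le p'$ with the same uniform random numbers. They stay ordered, and their expected difference does not increase. So $m_t$ is non-decreasing and $1$-Lipschitz. Exchanging zeros and ones gives $m_t(1-p)=1-m_t(p)$. In particular $m_t(1/2)=1/2$, which yields the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
At $\alpha$, the characteristic function of $X$ has squared modulus $\prod_i\big(1-2p_i(1-p_i)(1-\cos\alpha)\big)$. Fourier inversion gives
\[
\Pr(X=s)\le\frac1{2\pi}\int_{-\pi}^{\pi}\exp\big(-\sigma^2(1-\cos\alpha)\big)\,d\alpha.
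\]
The right-hand side is decreasing in $\sigma$, is less than one for $\sigma>0$, and is $\bigO(1/\sigma)$.
\end{proof}

\end{document}
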